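# STEP CONDITIONS FOR THE QUASIGRADIENT METHOD WITH AN ARBITRARY MODULUS OF WEAK CONVEXITY, EXACT IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Convergence theorems for gradient-type methods on nondifferentiable nonconvex functions usually require the set of stationary values to be small. Nurminskii [1], who introduced the quasigradient method for weakly convex functions, assumed it to be finite. Such a hypothesis is hard to verify and can fail even for smooth functions. The steps, on the other hand, are at our disposal, and one may ask for which steps the hypothesis is superfluous.

This paper treats the question for functions with bounded level sets and an arbitrary modulus of weak convexity, which covers all the functions admitted in the theorem of [1]. We give a condition on the steps that replaces the hypothesis in every dimension. In infinite-dimensional Hilbert space the condition is also necessary. For nonincreasing steps it is necessary already in the Euclidean space $E_n$, $n\ge 11$.

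The condition depends on the order in which the steps are taken. Suppose that the remainder in the definition of weak convexity is $O(|y-x|^{1+\alpha})$, $0<\alpha<1$, and that $n\ge11$. Then the exact condition for nonincreasing steps is $\sum\rho_s^{(1+3\alpha)/(1+\alpha)}<\infty$. Convergence under every ordering requires the stronger condition $\sum\rho_s^{1+\alpha}<\infty$.

We minimize throughout; a change of sign gives the maximization problem of [1]. Let $H$ be a real Hilbert space. A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(1)=1$. Put $\Omega(r)=r\omega(r)$ and $\lambda(r)=r/\omega(r)$. Then $\lambda$ is nondecreasing, $\Omega(r)=r^2/\lambda(r)=\lambda(r)\omega(r)^2$, and for $K\ge1$, $l>0$

$$\begin{gathered}K\Omega(r)\le\Omega(Kr)\le K^2\Omega(r),\qquad \Omega(r)\le\Omega(l)+r^2/\lambda(l),\\ r^2/\lambda(l)\le K\Omega(r)\quad\text{if } r\le Kl.\end{gathered}\tag{1}$$

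**Definition 1.** We call $f:H\to E_1$ *$\omega$-weakly convex* if for every open ball $U$ there is $L\ge1$ such that $f$ is $L$-Lipschitz on $U$ and each $x\in U$ admits a vector $g$ with

$$f(y)-f(x)\ge(g,y-x)-L\,\Omega(|y-x|)\qquad\text{for all }y\in U.\tag{2}$$

**Definition 2.** The set $M(x)$ of *quasigradients* consists of all $g$ such that $f(y)-f(x)\ge(g,y-x)-o(|y-x|)$ as $y\to x$. The *stationary set* is $X^*=\{x:0\in M(x)\}$.

Two properties connect these definitions with those of [1].

1\. For $x\in U$, every $g\in M(x)$ satisfies $|g|\le L$ and (2). The first claim is clear. For the second, write (2) at $x_\theta=x+\theta(y-x)$ for the points $x$ and $y$, and add with weights $1-\theta$ and $\theta$. With $D=|y-x|$ this gives

$$f(y)-f(x)\ge\theta^{-1}\big(f(x_\theta)-f(x)\big)-L\Omega(D)-LD\omega(\theta D),$$

and we let $\theta\to0$.

2\. A function on $E_n$ is weakly convex in the sense of [1] exactly when it is $\omega$-weakly convex for some $\omega$. In [1] the function is continuous and the last term of (2) is replaced by a remainder that is $o(|y-x|)$ uniformly on compact sets. The vectors $g$ are then bounded on balls, so $f$ is Lipschitz on balls. A bounded function of $r$ that tends to zero with $r$ is majorized by a multiple of a modulus. Hence (2) holds on the ball of radius $j$ with some modulus $\omega_j$, and we take $\omega=\sum_{j\ge1}2^{-j}\omega_j$. The converse is immediate.

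Our problem is to minimize an $\omega$-weakly convex function $f$ whose level sets $\{f\le a\}$ are bounded. Given $x^0$ and $\delta>0$, put $S=\{x:f(x)\le f(x^0)+\delta\}$. The method of [1] is

$$x^{s+1}=\begin{cases}x^s-\rho_sg^s&\text{if this point lies in }S,\\ x^0&\text{otherwise (a jump),}\end{cases}\qquad g^s\in M(x^s).\tag{3}$$

We always assume that

$$\rho_s>0,\qquad\rho_s\to0,\qquad\sum\rho_s=\infty.\tag{4}$$

We say that a run of (3) *converges* if it has finitely many jumps, $f(x^s)$ has a limit, and all limit points of $\{x^s\}$ lie in $X^*$. For a given $\omega$, the sequence $\{\rho_s\}$ is *reliable in $H$* if every run converges, for all such $f$ and all $x^0$, $\delta$ and choices of $g^s$.

Divide the indices into consecutive blocks $B_1,B_2,\dots$, each being the shortest nonempty one for which

$$T_k\ge\Lambda_k,\quad\text{where}\quad T_k=\sum_{s\in B_k}\rho_s,\quad R_k=\Big(\sum_{s\in B_k}\rho_s^2\Big)^{1/2},\quad\Lambda_k=\lambda(R_k).$$

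The requirement can be written $\Omega(R_k)\ge R_k^2/T_k$. The right side is a weighted mean of the steps and tends to zero as a block is lengthened, so every block is finite. Let $\bar\rho$ be the largest step of $B_k$. By minimality, $R_k\le\Omega^{-1}(\bar\rho)+\bar\rho$ and $T_k\le\Lambda_k+R_k$. Thus

$$R_k\to0,\qquad \Lambda_k\le T_k\le2\Lambda_k\ \text{ whenever }R_k\le1.\tag{5}$$

**THEOREM.** *Let $\omega$ be a modulus and let (4) hold.*

*1) The sequence $\{\rho_s\}$ is reliable in every $H$ if*

$$\sum_k\Omega(R_k)<\infty.\tag{6}$$

*If (6) fails, it is not reliable in any infinite-dimensional $H$.*

*2) A nonincreasing sequence is reliable in every $H$ if*

$$\sum_s\rho_s\,\omega\big(\Omega^{-1}(\rho_s)\big)^2<\infty.\tag{7}$$

*If (7) fails, it is not reliable in $E_n$ for any $n\ge11$.*

*3) All rearrangements of $\{\rho_s\}$ are reliable in every $H$ if*

$$\sum_s\rho_s\,\omega(\rho_s)<\infty.\tag{8}$$

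*If (8) fails and $n\ge11$, some rearrangement is not reliable in $E_n$.*

*In each negative assertion, and for any given $\delta$, the example can be chosen so that there are no jumps, $f$ is continuously differentiable near every iterate, $f(x^s)$ has no limit, and $\{x^s\}$ has a nonstationary limit point.*

For $\omega(r)=r^\alpha$, conditions (7) and (8) become the two series in the third paragraph of the paper. In particular, for $n\ge11$ the steps $(s+1)^{-\beta}$, $0<\beta\le1$, are reliable in $E_n$ exactly when $\beta>(1+\alpha)/(1+3\alpha)$. If $\alpha=1/2$ and $3/5<\beta\le2/3$, they are reliable, but one of their rearrangements is not.

**COROLLARY.** *For every function on $E_n$ that is weakly convex in the sense of [1] and has bounded level sets, there are nonincreasing steps (4) for which all runs converge. For $n\ge11$, no nonincreasing sequence (4) serves all these functions.*

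*Proof.* Take $\omega$ from property 2. To satisfy (8), use for $j=1,2,\dots$ a group of steps with $\omega(\rho_s)\le2^{-j}$ and sum between 1 and 2. Conversely, given the steps, put $\vartheta_s=\sum_{i<s}\rho_i$ and choose a modulus with $\omega(\rho_s)\ge c\,\vartheta_{s+1}^{-1/2}$, $c>0$. Since $\Omega^{-1}(\rho)\ge\rho$ for $\rho\le1$ and $\sum\rho_s/\vartheta_{s+1}=\infty$, condition (7) fails. ∎

In [1], stationarity of the limit points is obtained from (4) under three further assumptions: $X^*$ is compact, $f(X^*)$ is finite, and $\rho_{s+1}/\rho_s\to1$. Under (6) all three can be dropped, while the corollary shows that some replacement is needed. The extensions in [2–4] admit wider classes of functions, but keep a Sard-type hypothesis for this conclusion. Ríos-Zertuche [5] showed that it can fail without one, for a path-differentiable function with steps constructed together with the example.

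For $\omega(r)=r$, each of (6)–(8) reduces to $\sum\rho_s^2<\infty$, whose sufficiency follows from the estimate of Davis and Drusvyatskiy [6]; see [7]. Our concern is with the other moduli. Condition (8) is the analogue of the usual condition for stochastic gradient descent with Hölder gradients [8]. For nonsmooth functions with power moduli, [9] gives rate estimates and [10] proves convergence under an error bound. I have not found in the literature the weaker conditions (6) and (7), their necessity, or the dependence on the order of the steps.

As in [6], our Lyapunov function is the Moreau envelope. We replace the remainder by a quadratic plus a constant, as in Nesterov's universal methods [11], and let the parameter of the envelope vary, much as the weights do in the convex analysis of [12]. The counterexamples follow the outline of [5]: the iterates climb an arc of Whitney's type [13] and return by ordinary descent. Here the climb has to be made with prescribed steps and a prescribed modulus.

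We begin with sufficiency. Let $U$ be a ball containing the 1-neighborhood of $S$, with constant $L$, and put

$$W(x,\mu)=\inf_{y\in U}\Big[f(y)+\frac{|y-x|^2}{2\mu}\Big].$$

Then $f(x)-L^2\mu/2\le W(x,\mu)\le f(x)$ on $U$. If step $s$ is not a jump, then for $y\in U$

$$|x^{s+1}-y|^2\le|x^s-y|^2+2\rho_s\big[f(y)-f(x^s)+L\Omega(|x^s-y|)\big]+L^2\rho_s^2.\tag{9}$$

**LEMMA 1.** *Suppose that step $s$ is not a jump, $0<\mu\le\lambda(l)/(4L)$, $\mu'>0$ and $\mu'\ge\mu-\rho_s/2$. Then*

$$W(x^{s+1},\mu')\le W(x^s,\mu)+L^2\big(\rho_s^2+\rho_s\Omega(l)\big)/\mu'.$$

*Proof.* Put $D=|x^s-y|$. The infimum $W(x^s,\mu)$ may be restricted to those $y$ with $f(y)-f(x^s)\le-D^2/(2\mu)$. By (1), $L\Omega(D)\le L\Omega(l)+D^2/(4\mu)$. For such $y$, (9) gives

$$|x^{s+1}-y|^2\le\Big(1-\frac{\rho_s}{2\mu}\Big)D^2+2L\rho_s\Omega(l)+L^2\rho_s^2 .$$

The coefficient of $D^2$ is at most $\mu'/\mu$. Divide by $2\mu'$, add $f(y)$, and take the infimum. ∎

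Assume (6). Let $I_k$ be the union of the intervals $[\vartheta_s,\vartheta_{s+1}]$, $s\in B_k$; its length is $T_k$. Fix $0<c\le1/(4L)$ and discard finitely many initial blocks so that $\omega(R_k)\le c$ for the others. Over the remaining blocks put

$$\mu_s=\max_j\big[c\Lambda_j-\tfrac12\operatorname{dist}(\vartheta_s,I_j)\big].$$

Let $s\in B_k$ and let the maximum be attained at $j=j(s)$. Then

$$\rho_s\le R_k\le c\Lambda_k\le\mu_s\le c\Lambda_j\le c,\qquad \mu_{s+1}\ge c\Lambda_k,\qquad\mu_{s+1}\ge\mu_s-\rho_s/2\ge\mu_s/2 .$$

By continuity, $\mu_s=c\lambda(l)$ for some $l\le R_j$. Lemma 1 shows that a step without a jump increases $W(x^s,\mu_s)$ by at most

$$\varepsilon_s=\frac{L^2}{c}\Big(\frac{\rho_s^2}{\Lambda_k}+2\rho_s\,\omega(R_{j(s)})^2\Big).$$

If $j(s)=j$, then $\vartheta_s$ is within $2c\Lambda_j$ of $I_j$ and $\rho_s\le c\Lambda_j$. These steps therefore have sum at most $T_j+5c\Lambda_j\le4\Lambda_j$. Hence $\sum\varepsilon_s\le9L^2c^{-1}\sum\Omega(R_k)<\infty$.

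For large $s$, and $t\ge s$ with no jump in between, we get $f(x^t)\le f(x^s)+L^2c/2+\sum_{i\ge s}\varepsilon_i$. Since $c$ is arbitrary,

$$f(x^t)\le f(x^s)+o(1)\quad\text{as }s\to\infty,\text{ uniformly in such }t.$$

After a sufficiently late jump, every trial point thus has value at most $f(x^0)+o(1)+L^2\rho_t<f(x^0)+\delta$. So the jumps are finite in number. The same estimate shows that the bounded sequence $f(x^s)$ has a limit.

For $s$ beyond the last jump and all $y\in U$ we have

$$f(y)+L\Omega(|y-x^s|)\ge\inf_{t\ge s}\big[f(x^t)-L^2\rho_t/2\big].\tag{10}$$

Indeed, if the left side were smaller by $\eta>0$, then (9) would give inductively $|x^{t+1}-y|^2\le|x^t-y|^2-2\eta\rho_t$ for all $t\ge s$, contrary to (4). The right side of (10) tends to $\lim f(x^s)$. Thus $g=0$ satisfies (2) at $x^s$ up to an error tending to zero, and satisfies it exactly at every limit point. The run converges.

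Condition (8) implies (6), because $\Omega(R_k)=\sum_{B_k}\rho_s^2/\lambda(R_k)\le\sum_{B_k}\Omega(\rho_s)$.

Now let the steps be nonincreasing, $k$ large, and $s\in B_k$. By (5), $\Omega(R_{k+1})\le2R_{k+1}^2/T_{k+1}\le2\rho_s$, so $R_{k+1}\le2\Omega^{-1}(\rho_s)$. The least step of $B_k$ is at most $R_k^2/T_k\le\Omega(R_k)$. Hence $R_{k+1}\le2R_k$ and $\Lambda_{k+1}\le2T_k$. Consequently

$$\Omega(R_{k+1})=\Lambda_{k+1}\omega(R_{k+1})^2\le8\sum_{s\in B_k}\rho_s\,\omega\big(\Omega^{-1}(\rho_s)\big)^2,$$

and (7) implies (6). This proves the positive assertions.

We turn to the counterexamples. From now on $C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $\omega$, and (1) is used without comment. We shall construct triples $(x^s,f_s,g^s)$ such that

$$x^{s+1}=x^s-\rho_sg^s,\tag{11}$$

$$f_t\ge f_s+(g^s,x^t-x^s)-C\Omega(|x^t-x^s|)\quad\text{for all }s,t.\tag{12}$$

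The function is then obtained as an upper envelope.

**LEMMA 2.** *Let a bounded sequence of triples in $H$ satisfy (11) and (12). Then there are an $\omega$-weakly convex $f$ on $H\times E_1$ with bounded level sets and points $\tilde x^s=(x^s,w_s)$, $w_s\to0$, such that $f$ is continuously differentiable near each $\tilde x^s$, $\tilde x^{s+1}=\tilde x^s-\rho_s\nabla f(\tilde x^s)$, and $f(\tilde x^s)-f_s$ decreases to zero.*

*Proof.* Put $w_s=\sum_{i\ge s}2^{-i}\rho_i$ and $\psi_s=\sum_{i\ge s}4^{-i}\rho_i$. Then $\psi_t-\psi_s\ge2^{-s}(w_t-w_s)$. Hence the triples $(\tilde x^s,f_s+\psi_s,\tilde g^s)$, with $\tilde g^s=(g^s,2^{-s})$, satisfy (11) and (12). Each $\tilde x^s$ is at a positive distance from the set of the others.

Let $\Phi(x)=\int_0^{|x|}\omega$. Concavity gives $\Phi(x)\ge\Omega(|x|)/2$ and $|\nabla\Phi(x)-\nabla\Phi(x')|\le3\omega(|x-x'|)$. Let $f$ be the supremum of the functions

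$$\varphi_s(x)=f_s+\psi_s+(\tilde g^s,x-\tilde x^s)-4C\Phi(x-\tilde x^s)$$

and of $\Phi-K$, where $K$ is so large that $\Phi(\tilde x^s)-K<f_s$ for all $s$. The level sets of $f$ are bounded.

On each ball all these functions are Lipschitz and satisfy (2) with a common constant. Given $x$, choose among them a sequence whose values at $x$ tend to $f(x)$. A weak limit point of their gradients at $x$ satisfies (2) for $f$. Finally, $\varphi_t(\tilde x^s)\le\varphi_s(\tilde x^s)-C\Omega(|\tilde x^t-\tilde x^s|)$, so $f=\varphi_s$ near $\tilde x^s$. ∎

The arc to be climbed is given by a lacunary series, in the manner of Assouad's embeddings [14].

**LEMMA 3.** *There are a curve $\Gamma=(\gamma,V):[0,1]\to E_4\times[0,1]$ and $\tau_0>0$ such that $\Gamma(0)=(0,0)$, $\Gamma(1)=(0,1)$, $V=0$ on $[0,\tau_0]$, and for $\tau,\tau',v\in[0,1]$*

$$|\Gamma(\tau)-\Gamma(\tau')|\asymp\Omega^{-1}(|\tau-\tau'|),\qquad|\Gamma(\tau)-(0,v)|\gtrsim\min(v,1-v).\tag{13}$$

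*Proof.* Define $a_k$ by $\omega(a_k)=10^{-k}$, $k\ge0$, and put $h_k=\Omega(a_k)=10^{-k}a_k$. Then $a_{k+1}\le a_k/10$. In $\mathbb C^2=E_4$ let

$$\gamma_0(\tau)=\Big(\sum_{k\text{ even}}a_ke^{\mathrm i\tau/h_k},\ \sum_{k\text{ odd}}a_ke^{\mathrm i\tau/h_k}\Big).$$

Let $d=|\tau-\tau'|\in[\pi h_{k+1},\pi h_k]$, so that $\Omega^{-1}(d)\asymp10^kd$. The increment of the $k$th term has absolute value

$$2a_k\sin\frac{d}{2h_k}\ge\max\Big(\frac2\pi10^kd,\ 3\cdot10^kh_{k+1}\Big).$$

Earlier terms of the same parity contribute at most $10^kd/99$. Later ones contribute at most $\frac{200}{99}a_{k+2}\le\frac{200}{99}10^kh_{k+1}$. Together these are less than $0.7$ of the $k$th increment. On the other hand, the whole increment is at most $\sum_{j\le k}10^jd+2\sum_{j>k}a_j\lesssim10^kd$. So $\gamma_0$ satisfies the first estimate in (13).

Thus $\gamma_0$ is injective and not rectifiable, and cannot lie in a line. Choose $[\tau_0,\tau_1]\subset(0,1)$ on which it avoids the line through $\gamma_0(0)$ and $\gamma_0(1)$. Let $V$ equal 0 before this interval, 1 after it, and be affine on it. Put

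$$\gamma=\gamma_0-\gamma_0(0)-V\,\big(\gamma_0(1)-\gamma_0(0)\big).$$

Since $d\le\Omega^{-1}(d)$, adjoining a Lipschitz coordinate preserves the first estimate, and so does an invertible affine map. The second estimate holds because $|\gamma|\gtrsim1$ on $[\tau_0,\tau_1]$ and $V\in\{0,1\}$ elsewhere. ∎

Write $x=(z,y)\in E_6\times H_1$, where $H_1$ will be chosen later, and let $v$ be the fifth coordinate of $z$. In the subspace $y=0$ consider the disjoint arcs

$$\Gamma_m(\tau)=(\Gamma(\tau),2^{-m-\tau}),\qquad m=0,1,\dots$$

They satisfy the first estimate in (13), uniformly in $m$. Call their points *nodes* and put $F(\Gamma_m(\tau))=\tau$. For any two nodes,

$$|F(P)-F(P')|\lesssim\Omega(|P-P'|).\tag{14}$$

The trajectory starts at $\Gamma_0(1)$ and consists of alternating descents and ascents. It may also *wait* at a node $P$ for finitely many steps, using the triple $(P,F(P),0)$.

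A *descent* follows the segment from $\Gamma_m(1)$ to $\Gamma_{m+1}(0)$, on which only $v$ varies. If it starts at step $p$, choose $q>p$ with $\Pi=\prod_{p<i<q}(1+2\rho_i)\ge1/\rho_p$. With $e_v$ the unit vector of the $v$-axis, put

$$g^p=\frac{e_v}{\rho_p\Pi},\qquad g^s=2(1-v_s)e_v\quad(p<s<q),\qquad f_s=2v_s-v_s^2 .$$

Then (11) gives $v_q=0$.

A *link of size $l$* leads from a node $P=\Gamma_m(\tau)$ to $P'=\Gamma_m(\tau+\Omega(l))$, so that $|P'-P|\asymp l$. It is a finite sequence of triples with

$$z^s\in[P,P'],\qquad|y^s|\lesssim l,\qquad|f_s-\tau|\lesssim\Omega(l),\qquad|g^s|\lesssim1 .$$

An *ascent* is a finite chain of links from $\Gamma_m(0)$ to $\Gamma_m(1)$. In all our constructions the sizes in each ascent can be made as small as we wish. Let $d_m>0$ be the distance from $\Gamma_m$ to the union of the other arcs. We take the links so small that they lie within $d_m/4$ of $\Gamma_m$, and that $l\le d_m$, $\Omega(l)\le\tau_0/2$ and $f_s\le1+\delta$. Points of links of sizes $l,\tilde l$ in different ascents then satisfy

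$$|x^s-x^t|\ge\tfrac12\max(l,\tilde l).\tag{15}$$

To each triple of a link we shall assign one end $P_s$ of that link. Put $r_s=|x^s-P_s|$. We require three conditions.

(A) $r_s\lesssim|y^s|$ and $f_s\ge F(P_s)-C\Omega(r_s)$.

(B) If $x$ has $y=0$ or is a point of another link, and $D=|x-x^s|$, then $|y^s|\lesssim D$ and

$$f_s+(g^s,x-x^s)\le F(P_s)+C\Omega(D).\tag{16}$$

(C) Inequality (12) holds for any two triples of the link.

**LEMMA 4.** *If all links satisfy (A)–(C), then (12) holds for the whole sequence, whether or not the links obey (11).*

*Proof.* Two descent triples satisfy (12) by Taylor's formula for $2v-v^2$, because also $(g^p,x^t-x^p)\le0$ at a first step $p$. Pairs within one link are covered by (C).

For a waiting triple let $P_s=x^s$. For a descent triple let $P_s$ be the nearer end of the segment, so that $r_s=\min(v_s,1-v_s)$. The second inequality of (A) then holds for every triple. For the remaining pairs, with $D=|x^t-x^s|$, it suffices to prove $r_s,r_t\lesssim D$ and (16) for $x=x^t$. Indeed, then $|P_s-P_t|\lesssim D$, and (14) gives (12).

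If neither triple belongs to a descent, these facts follow from (A) and (B). Let $x^s$ belong to a descent and $x^t$ not. Then $r_t\lesssim|y^t|\le D$, so $|P_t-x^s|\lesssim D$, and $r_s\lesssim D$ by (13). Only (16) for the descent triple remains to be checked.

If $P_s$ is the upper end, the left side of (16) is at most $1+2r_sD$; at the first step we use $v_t\le1$. This is at most $1+C\Omega(D)$. If $P_s$ is the lower end, the left side equals $v_s^2+2(1-v_s)v_t$, and $v_s^2\lesssim\Omega(D)$. Either $v_t=0$, or $F(P_t)\ge\tau_0/2$, in which case $\Omega(D)\gtrsim1$ by (14). ∎

Suppose that a trajectory of this kind satisfies (11) and (12). Lemma 2 turns it into a run of (3), which has no jumps because $f_0=1$ and $f_s\le1+\delta$. The descents accumulate at all points $ve_v$, $0\le v\le1$, and by continuity $f(ve_v)=2v-v^2$. Hence the values have no limit, and the limit point $e_v/2$ is not stationary. Examples in larger spaces are obtained by embedding the triples before applying Lemma 2.

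It remains to construct the ascents. In links of the first kind, each of the initial steps moves in a new orthogonal direction, a device familiar from lower bounds in convex optimization [15].

**LEMMA 5.** *Let $N$ consecutive steps, renumbered $\rho_0,\dots,\rho_{N-1}$, have sum $T\ge\lambda(l)$. Let the first $N'$ of them have sum at most $T/2$ and sum of squares at least $l^2$. Let $e_0,\dots,e_{N'-1}\in H_1$ be orthonormal. Then there is a link of size $l$ with $x^0=P$, $x^N=P'$ which satisfies (11), (A) and (C), and has $P_s=P'$ for $s\ge N'$.*

*Each $y^s$ is a nonnegative multiple of a nonnegative combination $Y_s$ of the $e_i$, with $Y_0=0$ and $|Y_s|\le l$. If $x=(z,y)$, all $(e_i,y)\ge0$, and $|y^s|\lesssim D=|x-x^s|$, then*

$$f_s+(g^s,x-x^s)\le F(P_s)+C\Omega(D)+(Y_s,y)/T.\tag{17}$$

*Proof.* Write $\lambda=\lambda(l)$. Choose $\kappa_s\in[0,\rho_s]$ with $\sum\kappa_s^2=l^2$ and $\kappa_s=0$ for $s\ge N'$. Let $u$ be the unit vector from $P$ to $P'$. Put

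$$\chi_s=1-\frac1T\sum_{i<s}\rho_i,\qquad Y_s=\sum_{i<s}\kappa_ie_i,\qquad q_s=|Y_s|^2,\qquad y^s=\chi_sY_s,$$

$$p_s=\beta|y^s|/T,\qquad\zeta_s=\sum_{i<s}\rho_ip_i,\qquad z^s=P+\zeta_su,$$

where $\beta$ is determined by $\zeta_N=|P'-P|$. The sum $\sum\rho_i|y^i|/T$ lies between $l\int_0^{1/2}\chi\,d\chi=l/8$ and $l$, so $\beta\asymp1$. Relation (11) holds with the bounded vectors

$$g^s=-p_su+Y_s/T-\chi_{s+1}(\kappa_s/\rho_s)e_s,$$

the last term being absent for $s\ge N'$. Define

$$f_s=F(P)+\chi_sq_s/T+Kq_s-\sum_{i<s}\rho_ip_i^2,$$

with $K$ determined by $f_N=F(P')$. Since $\sum\rho_ip_i^2\lesssim l^2/T$, we have $0<K\lesssim1/\lambda$ and $|f_s-F(P)|\lesssim\Omega(l)$.

For $s<t$ put $G^2=(\chi_s-\chi_t)^2q_s+q_t-q_s\le l^2$. From the identity $|y^i-y^s|^2=(\chi_s-\chi_i)^2q_s+\chi_i^2(q_i-q_s)$, valid for $i\ge s$, we obtain

$$|y^i-y^s|\le G\quad(s\le i\le t),\qquad\zeta_t-\zeta_s\le\beta(\chi_s-\chi_t)\sqrt{q_t}\le\beta G.\tag{18}$$

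Also $G\lesssim|x^t-x^s|$. This follows from the same identity if $\chi_t\ge1/4$ or $s\ge N'$. Otherwise $\zeta_t-\zeta_s\ge\beta l\int_{1/4}^{1/2}\chi\,d\chi\gtrsim G$.

Let $\{a,b\}=\{s,t\}$. We have $(e_a,y^b-y^a)\ge0$ for $a<N'$, and $(Y_a,y^b-y^a)\le\chi_bq_b-\chi_aq_a$. Therefore, by (18),

$$f_b-f_a-(g^a,x^b-x^a)\ge-K(q_t-q_s)-\sum_{s\le i<t}\rho_ip_i|p_i-p_a|\ge-CG^2/\lambda\ge-C\Omega(G).$$

This proves (C).

Put $P_s=P$ for $s<N'$ and $P_s=P'$ otherwise. In the first case apply (18) to the pair $(0,s)$, for which $G\le2|y^s|$. In the second apply it to $(s,N)$, for which $G=|y^s|$. In both cases

$$r_s\lesssim|y^s|,\qquad|f_s-F(P_s)-\chi_sq_s/T|\lesssim|y^s|^2/\lambda\le\Omega(|y^s|).$$

This gives (A). It also gives (17), since $(g^s,x-x^s)\le p_sD+(Y_s,y)/T-\chi_sq_s/T$ and $p_s\lesssim\omega(|y^s|)$. ∎

We can now prove the negative part of assertion 1. Suppose that (6) fails. Examine the blocks with $R_k\le1$ in order of nonincreasing $R_k$. Keep $B_k$ if $\operatorname{dist}(I_k,I_j)\ge2\Lambda_j$ for every block $B_j$ already kept.

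By (5), the blocks rejected on account of $B_j$ lie within $4\Lambda_j$ of $I_j$, so their lengths sum to at most $10\Lambda_j$. Each satisfies $\Omega(R_k)\le T_k\omega(R_j)^2$, so together they contribute at most $10\,\Omega(R_j)$ to (6). Hence the series diverges over the kept blocks. The gap between two kept intervals is at least as long as either of them.

A kept block $B_k$, together with the steps up to the next kept block, therefore satisfies the hypotheses of Lemma 5 for every $l\le R_k$. To make an ascent, wait for a sufficiently late kept block, use successive kept blocks with $l=R_k$, and reduce the last size so as to finish at $\tau=1$. Let $H_1$ be infinite-dimensional, and give different links mutually orthogonal systems $\{e_i\}$. For the points $x$ in (B) we then have $|y^s|\le D$ and $(e_i,y)=0$, so (17) gives (16). Lemmas 4 and 2 complete the proof of assertion 1.

In finite dimension the following fact takes the place of orthogonality.

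**LEMMA 6.** *Let $u_k\in H_1$ be unit vectors such that the angle between $u_k$ and $u_j$ depends only on $|j-k|$ and is positive for $j\ne k$. Suppose that in each ascent the sizes $l_1,l_2,\dots$ are nonincreasing, and that in the $k$th link $y^s=|y^s|u_k$ and $r_s\lesssim|y^s|$. Then points of different links satisfy*

$$|y^s|+|y^t|+|P_s-P_t|\lesssim D=|x^s-x^t|,$$

*with a constant that may also depend on the system $\{u_k\}$.*

*Proof.* It suffices to estimate $|y^s|$ and $|y^t|$. For different ascents use (15). Let the points belong to links $k<j$ of one ascent. If $j-k>K$, the parameters of $P_s$ and $P_t$ differ by at least $K\Omega(l_j)\ge\Omega(\sqrt K\,l_j)$. Since $|y^t|\lesssim l_j$ and $|y^s|\le|y^t|+D$,

$$\sqrt K\,l_j\lesssim|P_s-P_t|\le r_s+r_t+D\lesssim l_j+D .$$

For a sufficiently large fixed $K$ this gives $l_j\lesssim D$, and the claim follows. If $j-k\le K$, the angle between $u_k$ and $u_j$ is bounded below, so $|y^s|+|y^t|\lesssim|y^s-y^t|$. ∎

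We next prove the negative part of assertion 3, building the rearrangement along with the trajectory. Suppose that (8) fails. At every stage only finitely many steps have been used, so both $\sum\rho_s$ and $\sum\Omega(\rho_s)$ diverge over the others. Descents take the unused steps in their original order, which ensures that every step is eventually used.

For an ascent, reserve small unused steps $\rho'_1\ge\dots\ge\rho'_J$ such that the sum of the $\Omega(\rho_k')$ first reaches or exceeds 1 at $k=J$. Put $l_k=\rho'_k$, reducing $l_J$ so that $\sum\Omega(l_k)=1$. Follow $\rho'_k$ by other unused steps until the sum $T$ is at least $\max(2\rho_k',\,l_k/\omega(l_J))$. Apply Lemma 5 with $N'=1$, $H_1=E_3$ and

$$e_0=u_k=(\cos2k,\ \sin2k,\ 1)/\sqrt2 .$$

These vectors have nonnegative scalar products and satisfy the hypothesis of Lemma 6. Hence (17) holds for all the points $x$ in (B).

The last term of (17) can be nonzero only if $x=x^t$ lies in another link and both $P_s$ and $P_t$ are terminal ends. In that case $D\gtrsim l_J$, by Lemma 6 or (15), and the term is at most $\omega(l_J)|y^t|\lesssim\Omega(D)$. Thus (B) holds, and Lemmas 4 and 2 give an example in $E_{10}$.

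Finally, let the steps be nonincreasing and let (7) fail. Here links of a second kind are needed, and we first allot steps to them. Put

$$\Delta_j=2^{-j},\qquad b_j=\Omega^{-1}(\Delta_j),\qquad\sigma_j=\omega(b_j),\qquad N_j=\lceil\sigma_j^{-2}\rceil .$$

Then $b_j/2\le b_{j+1}\le b_j/\sqrt2$ and $\lambda(b_j)=\Delta_j/\sigma_j^2=b_j/\sigma_j$.

At *level $j$* all remaining steps will be at most $2\Delta_j$. By waiting, an ascent can be started at an arbitrarily high level. A *pause of level $j$* is the shortest group of consecutive steps, starting with the current one, whose sum is at least $16\lambda(b_j)$. Its sum is at most $18\lambda(b_j)$, and it contains at least $4N_j$ steps.

At level $j$ we proceed as follows.

- If the next $4N_j$ steps are all at least $\Delta_j$, call them a *working group*, follow them by a pause of level $j$, and stay at level $j$.
- Otherwise make a pause of level $j$ and pass to level $j+1$. The remaining steps are now less than $\Delta_j=2\Delta_{j+1}$.

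Either operation consumes a part $\lesssim\lambda(b_j)\sigma_j^2=\Delta_j$ of the series (7). The second occurs at most once at each level. Hence the numbers $\Delta_j$ belonging to the working groups have infinite sum. They are nonincreasing powers of 2, so one of their partial sums equals 1. We stop after the corresponding working group and its pause.

Suppose that the $k$th working group has level $j$ and the next has level $j'$; for the last group put $j'=j$. Between them lie a pause of level $j$ and then, if $j'>j$, one pause of each of the levels $j,\dots,j'-1$. The group and these pauses make up the $k$th link, of size $l=b_j$. Write $l'=b_{j'}$, $\sigma=\sigma_j$, $\Delta=\Delta_j=\sigma l$, $\lambda=\lambda(l)$ and $N=N_j$. Take $H_1=E_2$ and $u_k=(\cos2k,\sin2k)$, so that $(u_k,u_{k+1})<0$.

During the pauses the point moves toward $P'$ along the ray $P'+\xi u_k$, with $g^s=\sigma_iu_k$ in a pause of level $i$. Such a pause covers a distance between $16b_i$ and $18b_i$. The total distance $\xi_0$ therefore satisfies $l\le\xi_0\lesssim l$. We begin this motion at $\xi=\xi_0$, so that it ends exactly at $P'$.

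Define a continuous function $\Psi$ with $\Psi(0)=0$ and slope $\sigma_i$ on the interval covered in a pause of level $i$. On $[\xi_0,\xi_0+l]$ let its slope decrease linearly from $\sigma$ to 0. Denote the left derivative by $\Psi'$. Then $\Psi(\xi)+\xi^2/(2\lambda)$ is convex, and

$$0\le\Psi'(\xi)\lesssim\omega(\max(\xi,l')).\tag{19}$$

Indeed, $b_i\le2l'$ in the last pause, $\xi\ge b_i$ in each earlier pause, and $\xi\ge l$ on $[\xi_0,\xi_0+l]$.

Put $Q=P'+(\xi_0+l)u_k$ and define a function $h$ on the broken line $PQP'$. On $QP'$ let $h=F(P')+\Psi(\xi)$. On $PQ$ let $h$ be the cubic in arc length that goes from $F(P)$ to $h(Q)$ with zero derivative at both ends. Since $|Q-P|\asymp l$ and $h(Q)-F(P)\asymp\Delta$, we have $|h''|\lesssim1/\lambda$ on $PQ$.

To a point $\bar x$ of the broken line attach the *reduced triple* $(\bar x,h(\bar x),\bar g)$, where $\bar g$ is the gradient of $h$ along the segment. Assign the end $P$ to points of $PQ$, and $P'$ to points of $QP'$. The reduced triples satisfy (A), and Lemma 6 applies to them. Let us verify (C) and (B).

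Within either segment (C) follows from the convexity property of $\Psi$ or the bound on $h''$. On both segments $|\bar g|\lesssim|\bar x-Q|/\lambda$ and $|h(\bar x)-h(Q)|\lesssim|\bar x-Q|^2/\lambda$. The angle at $Q$ is bounded below, so two points on different segments, at distance $D$ from each other, are within $CD$ of $Q$. This gives (C).

On $PQ$ we have $h-F(P)\lesssim\Omega(r_s)$ and $|\bar g|\lesssim\omega(r_s)$, so (B) follows from Lemma 6. On $QP'$ the left side of (16) equals

$$F(P')+\Psi(\xi)-\xi\Psi'(\xi)+\Psi'(\xi)(u_k,y)\le F(P')+\frac{\xi^2}{2\lambda}+\Psi'(\xi)(u_k,y),$$

where $\xi,|y|\lesssim D$. The last term is nonpositive if $y=0$ or if $x$ lies in link $k+1$ of the same ascent. In all other cases $D\gtrsim l'$, by Lemma 6 or (15), and (19) bounds this term by $C\Omega(D)$. So (B) holds. By Lemma 4, any choice of reduced triples satisfies (12), together with the descent and waiting triples.

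We must still carry the point from $P$ to $Q$, and from $Q$ to $P'+\xi_0u_k$. Each of these two *passages* receives $2N$ steps of the working group, all lying in $[\Delta,2\Delta]$. Adjoin two new coordinates, one for the first passages of all links and one for the second passages. The point will oscillate in the new coordinate between zero and a slightly inclined wall, and the inclination will drive it forward.

Consider one passage. Let $u$ be its direction, $\zeta\in[0,a]$ the arc length, where $a\asymp l$, and $e$ the unit vector of its new coordinate. As a function of $\zeta$, $h$ satisfies $h'(0)=0$, $h'(a)\le0$ and $|h''|\lesssim1/\lambda$. Extend $h'$ as a constant for $\zeta>a$. Then $|h'|\le K\sigma$ with $K\lesssim1$.

For $\theta\ge0$ put $w(\zeta)=\theta\sigma(l+\zeta)$. Number the steps from 0, and let $\zeta_0=0$ and

$$\zeta_{s+1}=\zeta_s-\rho_sh'(\zeta_s)+\begin{cases}0,&s\text{ even},\\ \theta\sigma w(\zeta_s),&s\text{ odd}.\end{cases}$$

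Let the new coordinate of $x^s$ be 0 for even $s$ and $w(\zeta_s)$ for odd $s$, and put $f_s=h(\zeta_s)$. Then (11) holds with $g^s=h'(\zeta_s)u+\nu^s$, where

$$\nu^s=-\frac{w(\zeta_{s+1})}{\rho_s}\,e\quad(s\text{ even}),\qquad\nu^s=\frac{w(\zeta_s)}{\rho_s}\,(e-\theta\sigma u)\quad(s\text{ odd}).$$

For small links $\rho_s|h'(\zeta)|\le C\sigma^2\zeta\le\zeta$, so all $\zeta_s\ge0$. Each pair of steps increases $\zeta$ by at least $(\theta^2-4K)\sigma^2l$, and $N\sigma^2\ge1$. Hence $\zeta_{2N}\ge a$ for some $\theta\lesssim1$, whereas $\zeta_{2N}=0$ for $\theta=0$. By continuity we can fix $\theta\lesssim1$ with $\zeta_{2N}=a$.

Beyond $a$ the sequence cannot decrease, so all $\zeta_s\in[0,a]$. It follows that $0\le w(\zeta_s)\lesssim\Delta$ and $|\nu^s|\lesssim1$. The passage ends at the required point, with its new coordinate equal to zero.

The new coordinates only increase distances, and the reduced gradients have no components along them. To obtain (12) it therefore suffices to show that $(\nu^s,x^t-x^s)\le C\Omega(D)$ for all $t$, where $D=|x^t-x^s|$. For even $s$ the left side is nonpositive, because $(e,x^t)\ge0$. For odd $s$ it is a bounded nonnegative multiple of

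$$(e,x^t)-w\big(\zeta_s+(u,x^t-x^s)\big).\tag{20}$$

If $x^t$ belongs to the same passage, (20) is nonpositive. In general it is at most $(e,x^t)+\theta\sigma(D-l)\le(e,x^t)+\theta\,\Omega(D)$.

Outside this passage, $(e,x^t)$ vanishes unless $x^t$ belongs to the corresponding passage of another link, of size $\tilde l$ say. Then $(e,x^t)\lesssim\Omega(\tilde l)$, and we need $D\gtrsim\tilde l$. For different ascents this is (15). Within one ascent we use Lemma 6 for the reduced points. For second passages $|y^t|\ge\tilde l$. For first passages $P_s$ and $P_t$ are the initial ends of the two links, so the parameter interval between them contains that of the earlier link, whose size is at least $\tilde l$. In both cases $D\gtrsim\tilde l$.

Thus (11) and (12) hold in $E_6\times E_2\times E_2$, and Lemma 2 gives the required function on $E_{11}$. This proves assertion 2 and completes the proof of the theorem.

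**Remark.** The dimension 11 comes from the construction and is not claimed to be the least possible. For an individual nonmonotone sequence, necessity of (6) is proved only in infinite dimension. When (6) fails, the results of [1–4] still apply to the functions that satisfy their hypotheses.

## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Kibernetika, No. 1, 122–125 (1973).
2. Yu. M. Ermoliev and V. I. Norkin, "Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems," Cybern. Syst. Anal., 34, No. 2, 196–215 (1998).
3. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., 20, 119–154 (2020).
4. J. Bolte, E. Pauwels, and R. Ríos-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098 (2020).
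5. R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699 (2020).
6. D. Davis and D. Drusvyatskiy, "Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions," arXiv:1802.02988 (2018).
7. X. Li, L. Zhao, D. Zhu, and A. M.-C. So, "Revisiting subgradient method: complexity and convergence beyond Lipschitz continuity," arXiv:2305.14161 (2023).
8. Y. Lei, T. Hu, G. Li, and K. Tang, "Stochastic gradient descent for nonconvex learning without bounded gradient assumptions," arXiv:1902.00908 (2019).
9. T. K. Huynh and V. N. Huynh, "Stochastic model-based methods for minimizing paraconvex functions," arXiv:2609.35095 (2026).
10. M. Rahimi, S. Ghaderi, Y. Moreau, and M. Ahookhosh, "Projected subgradient methods for paraconvex optimization: application to robust low-rank matrix recovery," arXiv:2501.00427 (2025).
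11. Yu. Nesterov, "Universal gradient methods for convex optimization problems," Math. Program., 152, 381–404 (2015).
12. M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134 (2023).
13. H. Whitney, "A function not constant on a connected set of critical points," Duke Math. J., 1, 514–517 (1935).
14. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bull. Soc. Math. France, 111, 429–448 (1983).
15. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
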